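\documentclass[a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{enumerate}
\usepackage[T1]{fontenc}

\newtheorem{Theorem} {Theorem} [section]
\newtheorem{Proposition} [Theorem] {Proposition}
\newtheorem{Lemma} [Theorem] {Lemma}
\newtheorem{Corollary} [Theorem] {Corollary}

\newcommand{\Ff}{{\mathbb F}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\eps}{\varepsilon}

\title{On Long MSR Codes\\ Beyond the Product-Matrix Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A linear minimum storage regenerating (MSR) code with parameters $(n,k,d)$
  stores $rm$ symbols on each of $n$ nodes, where $r=d-k+1$. It repairs every
  node from $m$ symbols of each of any $d$ helpers. We require that the message
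  of a helper does not depend on who the other helpers are.
  Product-matrix codes have $m=1$ for $d \geq 2k-2$.
  Let $d=2k-2-c$ with $c \geq 2$.
  For $r \equiv 0,1 \pmod c$ and $r \geq c^2-c$, we construct codes of every
  length with $m=2c-1$ over all sufficiently large fields.
  The best previous value was $m=2r-1$.
  For $r>8(c-1)^3$, we show that every sufficiently long code has $m \geq 2c-1$.
  In particular, for $d=2k-4$ and $k \geq 12$ the least sub-packetization
  which allows arbitrary length is exactly $3(k-3)$.
\end{abstract}

\section{Introduction}

MSR codes are the MDS codes which repair a lost storage node with the least
possible amount of communication \cite{DGWWR2010}. The price is that each node
has to be split into many symbols, and a basic problem is to find out how many.
Ihringer \cite{Ihringer2023} approached the first open case through the geometry
of MSR subspace families of lines. Here we follow this approach for subspaces of
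any fixed dimension and many parities. For infinitely many parameters, this
gives the exact answer for long codes with repair of all nodes.

Let $k<d<n$ and put $r=d-k+1$ and $\ell=rm$. An \textit{$(n,k,d)$-MSR code}
over a field $\Ff$ is a subspace $\cC \subseteq (\Ff^\ell)^n$ with the following
two properties.
\begin{enumerate}[(a)]
 \item The projection of $\cC$ onto any $k$ nodes is bijective.
 \item For distinct nodes $a,i$ there is a linear map
 $h_{a,i}: \Ff^\ell \rightarrow \Ff^m$ such that, for every set $H$ of $d$ nodes
 other than $i$, the entry $\xi_i$ of $\xi \in \cC$ is a linear function of the
 \textit{messages} $h_{a,i}(\xi_a)$, $a \in H$.
\end{enumerate}
We call $\ell$ the \textit{sub-packetization}. Note that our codes are linear,
that all nodes are repaired, and that $h_{a,i}$ does not depend on $H$.
The last condition is void for $n=d+1$. It holds in the constructions which we
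discuss next.

The product-matrix codes of Rashmi, Shah, and Kumar \cite{RSK2011} have $m=1$
for all $n$ whenever $d \geq 2k-2$. Shah, Rashmi, Kumar, and Ramchandran
\cite{SRKR2012} showed that $m=1$ is impossible for $d<2k-3$. Throughout we write
\[
  d = 2k-2-c, \qquad \text{that is,} \qquad k=r+c+1, \quad d=2r+c,
\]
and we consider this second range, $c \geq 2$. For $c \leq r$, Duursma and Wang
\cite{DW2020} gave codes of arbitrary length with $m=2r-1$. Their construction
depends on a determinant, which they checked by computer for small $r$.
Wang, Ma, Li, Zhang, Li, and Luo \cite{WMLZLL2026} proved that it is nonzero for
all $r$. To our knowledge, no smaller $m$ was known for fixed $c \geq 2$ and
large $r$, not even for $n=d+1$. The general lower bound
$\ell \geq \exp(\Omega(k/r))$ of Alrabiah and Guruswami \cite{AG2021} is only a
constant here.

We show that $m$ need not grow with $r$ at all, and we find its optimal value
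for long codes.

\begin{Theorem}\label{thm:constr}
  Let $c \geq 2$, $r \geq c^2-c$, and $r \equiv 0$ or $1 \pmod c$.
  For every $n \geq d+1$ and every sufficiently large prime power $q$,
  there exists an $(n,k,d)$-MSR code over $\Ff_q$ with $m=2c-1$.
\end{Theorem}

\begin{Theorem}\label{thm:bound}
  Let $c \geq 2$ and $r > 8(c-1)^3$. There exists an $n_0=n_0(k,d)$ such that
  every $(n,k,d)$-MSR code with $n \geq n_0$, over any field, has $m \geq 2c-1$.
\end{Theorem}

\begin{Corollary}\label{cor:exact}
  Let $c \geq 2$, $r > 8(c-1)^3$, and $r \equiv 0$ or $1 \pmod c$.
  The least sub-packetization with which $(n,k,d)$-MSR codes exist for
  every $n>d$, over a field which may depend on $n$, is
  \[
    \ell = (2c-1)r = (4k-2d-5)(d-k+1).
  \]
  For $d=2k-4$ this applies to all $k \geq 12$ and gives $\ell=3(k-3)$.
\end{Corollary}

For instance, for $k=20$ and $d=36$ the sub-packetization drops from $561$ to
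$51$, and $51$ is optimal for long codes.

Let us indicate the two proofs. Our code is a quotient of the code of Duursma
and Wang. We place the nodes on a rational plane curve of degree $2c+1$.
The line through two nodes meets the curve in $2c-1$ further points, and a
message consists of one symbol for each of these points. That repair works
is proved by degenerating the curve to one with a $2c$-fold point.
Rational curves and alternating forms also appear in \cite{WMLZLL2026},
where they are used to study the original code.

For the bound, recall that a family of $m$-spaces $S_i$ of $\Ff^{rm}$ is an
\textit{$(rm,r)$-MSR subspace family} if there are invertible linear maps
$g_{i,1},\ldots,g_{i,r-1}$ with
\[
  S_i \oplus S_i^{g_{i,1}} \oplus \ldots \oplus S_i^{g_{i,r-1}} = \Ff^{rm}
  \qquad \text{and} \qquad S_{i'}^{g_{i,j}} = S_{i'} \text{ for } i' \neq i,
\]
cf.\ \cite{AG2021,Ihringer2023}. We call the family \textit{homogeneous} if the
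dimension of the span of $s$ members depends only on $s$.
The extremal family of \cite{Ihringer2023}, six lines on a Segre variety,
is not homogeneous. We will see that a long code always contains a homogeneous
family of size $k-1$, and we prove the following.

\begin{Proposition}\label{prop:hom}
  If $r>m^3$, then a homogeneous $(rm,r)$-MSR subspace family has size at most
  $r+(m+1)/2$.
\end{Proposition}

\section{Constructions}

In this section $c$ and $r$ are as in Theorem \ref{thm:constr}.
Put $m=2c-1$ and $K=k-1=r+c$. Then $K \geq 2c$ and $d=K+r=2K-c$.
Write $\Ff[x]_e$ for the polynomials of degree at most $e$, with
$\Ff[x]_{-1}=0$, and put
\[
  X = \Ff[x]_{K}, \qquad Y = \Ff[x]_{K-1}, \qquad U = \Ff[x]_{K-2c-1}.
\]
For $a \in \Ff$, let $X_a$ and $Y_a$ be the subspaces of $X$ and $Y$ which
vanish at $a$.

For a space $W$ of polynomials, $\Lambda^2 W$ is the span of the polynomials
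$f(y)f'(z)-f'(y)f(z)$ with $f,f' \in W$. Likewise, $\Lambda^3 W$ is the span of
the corresponding $3 \times 3$ determinants in the variables $x,y,z$.
Let $\Sym(U)$ be the space of symmetric polynomials in $y,z$ of degree at most
$K-2c-1$ in each variable. We will use that
\begin{align}
  \dim \Lambda^2 Y - \dim \Sym(U) = \binom{K}{2} - \binom{K-m}{2} = m(K-c) = rm.
  \label{eq:dim}
\end{align}

\subsection{The Code}

Let $\lambda \in (\Ff[x]_{2c+1})^3$ and put
$\Delta(x,y,z) = \det(\lambda(x),\lambda(y),\lambda(z))$.
The nodes are $n$ distinct elements of $\Ff$ such that
\begin{align}
  \Delta(a,b,b') \neq 0 \quad \text{for all pairwise distinct nodes } a,b,b'.
  \label{eq:arc}
\end{align}
For $P \in (\Lambda^3 X)^3$ and a node $a$, put
\[
  P_a(y,z) = \lambda(a) \cdot P(a,y,z) \in \Lambda^2 X_a, \qquad
  Z_a = \Delta(a,y,z)\, \Sym(U),
\]
where the dot is the standard bilinear form. The polynomial $\Delta(a,y,z)$ is
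nonzero, lies in $\Lambda^2 \Ff[x]_{2c+1}$, and vanishes for $y=a$.
Hence, $Z_a$ is a subspace of $\Lambda^2 X_a$. By \eqref{eq:dim} its
codimension is $rm$. We define our code $\cC$ as follows.
\begin{itemize}
 \item Node $a$ stores $P_a$ modulo $Z_a$.
 \item The message from $a$ to $i$ is $P_a(i,z)$ modulo $\Delta(a,i,z)\,U$.
\end{itemize}
The message is well defined on $\Lambda^2 X_a/Z_a$. It lies in
$(X_a \cap X_i)/\Delta(a,i,z)U$, which has dimension $(K-1)-(K-2c)=m$.

The polynomials $P_a$ themselves form a code of Duursma and Wang
\cite[\S5]{DW2020}, written in terms of alternating polynomials.
The first paragraph of the next proof is essentially their argument.

\begin{Lemma}\label{lem:mds}
  The projection of $\cC$ onto any $k$ nodes is bijective.
\end{Lemma}
\begin{proof}
  Let $J$ be a set of $k$ nodes. As $\dim X = k$, the element $P$ is determined
  by the vectors $P(b,b',b'')$ with pairwise distinct $b,b',b'' \in J$.
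  The polynomials $P_b,P_{b'},P_{b''}$ give the products of such a vector with
  $\lambda(b),\lambda(b'),\lambda(b'')$, which form a basis by \eqref{eq:arc}.
  Hence, the map $P \mapsto (P_b)_{b \in J}$ from $(\Lambda^3X)^3$ to
  $\bigoplus_{b \in J} \Lambda^2 X_b$ is injective. It is bijective as
  $3\binom{k}{3} = k\binom{k-1}{2}$. In particular, the projection of $\cC$
  onto $J$ is surjective.

  For $f \in X$ and $\sigma \in \Sym(U)$, consider
  \begin{align*}
    P = {}& f(x)\sigma(y,z)\, \lambda(y) \times \lambda(z)
          + f(y)\sigma(z,x)\, \lambda(z) \times \lambda(x)\\
         &+ f(z)\sigma(x,y)\, \lambda(x) \times \lambda(y).
  \end{align*}
  The coordinates of $\sigma(y,z)\,\lambda(y) \times \lambda(z)$ lie in
  $\Lambda^2X$, so $P \in (\Lambda^3X)^3$. For every node $a$ we have
  $P_a = f(a)\Delta(a,y,z)\sigma(y,z) \in Z_a$.
  Letting $f$ run through the Lagrange polynomials of $J$, we see that these
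  elements span the preimage of $\bigoplus_{b \in J} Z_b$.
  Thus, a codeword which vanishes on $J$ vanishes on all nodes.
\end{proof}

\subsection{A Criterion for Repair}

Fix $i \in \Ff$ and a set $H$ of $d$ further elements of $\Ff$. Write
\[
  P(i,y,z) = (y-i)(z-i)\,Q(y,z), \qquad \Delta(i,y,z) = (y-i)(z-i)\,B(y,z),
\]
so that $Q \in (\Lambda^2Y)^3$, and put
\[
  G(y,z) = \lambda(y) \cdot Q(y,z).
\]
We have $P_a(i,z) = -(a-i)(z-i)G(a,z)$. Hence, the message from $a$ to $i$
vanishes if and only if $G(a,z) \in B(a,z)U$. The entry at node $i$ vanishes
if and only if $\lambda(i) \cdot Q \in B\, \Sym(U)$.

We call $(\lambda,i,H)$ \textit{good} if the linear map
\[
  \Phi: (\Lambda^2Y)^3 \oplus U^H \rightarrow \bigoplus_{a \in H} Y_a, \qquad
  (Q,(f_a)) \mapsto \big(G(a,z)+B(a,z)f_a(z)\big)_{a \in H}
\]
is surjective. In this subsection we do not need \eqref{eq:arc}.
We only assume that $B(a,z) \neq 0$ for all $a \in H$, which follows from it
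for actual nodes. Then $\lambda(i) \neq 0$. Apply a matrix to $\lambda$ and its
inverse transpose to $Q$ to obtain
\[
  \lambda = \big((x-i)u,\ (x-i)v,\ w\big), \qquad u,v \in \Ff[x]_{2c},
  \quad w(i) \neq 0.
\]
This does not change $G$. Up to a nonzero scalar, which we ignore, we now have
$B = u(y)v(z)-v(y)u(z)$. Let $\cN$ be the space of all
$Q=(Q_1,Q_2,Q_3) \in (\Lambda^2Y)^3$ with
\[
  Q_3 \in B\,\Sym(U) \qquad \text{and} \qquad
  u(y)Q_1+v(y)Q_2 \in B\,(Y \otimes U).
\]
Here $Y \otimes U$ consists of the polynomials of degree at most $K-1$ in $y$
and at most $K-2c-1$ in $z$.

\begin{Lemma}\label{lem:crit}
  The triple $(\lambda,i,H)$ is good if and only if every $Q$ with
  $G(a,z) \in B(a,z)U$ for all $a \in H$ lies in $\cN$.
  In this case the messages from $H$ determine the entry at node $i$.
\end{Lemma}
\begin{proof}
  The map $(Q_1,Q_2) \mapsto u(y)Q_1+v(y)Q_2$ is injective. Indeed, if the image
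  is zero, then interchanging $y$ and $z$ gives $u(z)Q_1+v(z)Q_2=0$, and
  $B \neq 0$. Its image contains $Bf$ for every $f \in Y \otimes U$, as we see
  by taking
  \[
    Q_1 = v(z)f(y,z)-v(y)f(z,y), \qquad Q_2 = u(y)f(z,y)-u(z)f(y,z).
  \]
  With \eqref{eq:dim}, the codimension of $\cN$ is therefore
  \[
    rm + K(K-1) - K(K-2c) = (r+K)m = dm.
  \]
  As $G = (y-i)(u(y)Q_1+v(y)Q_2)+w(y)Q_3$, the space $\cN$ lies in the kernel of
  the map $Q \mapsto (G(a,z))_{a \in H}$ to $\bigoplus_{a \in H} Y_a/B(a,z)U$.
  The target has dimension $dm$. Hence, this map is surjective if and only if
  its kernel is $\cN$. Its surjectivity is equivalent to that of $\Phi$.
  Finally, $\lambda(i) \cdot Q = w(i)Q_3$ lies in $B\,\Sym(U)$ for $Q \in \cN$.
  So the entry at $i$ vanishes whenever all messages do.
\end{proof}

\subsection{An Interpolation Lemma}

Let $y_1,\ldots,y_{2c}$ be distinct elements of a field and put
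$v(x)=\prod_s (x-y_s)$. A \textit{tournament} is a set of ordered pairs which
contains exactly one of $(s,t)$ and $(t,s)$ for all distinct
$s,t \in \{1,\ldots,2c\}$.

\begin{Lemma}\label{lem:tourn}
  Let $\alpha \in \{0,1,c,c+1\}$. There exists a tournament $\cT$ with the
  following property. Let $T = \sum_{j=0}^{2c-1} T_j(y)z^j$ with
  \begin{align}
    \deg T_j \leq 3c-\alpha \ \text{ for } j<\alpha, \qquad
    \deg T_j \leq c-\alpha \ \text{ for } j \geq \alpha. \label{eq:deg}
  \end{align}
  If $T(y,y)=0$ and $T(y_s,y_t)=0$ for all $(s,t) \in \cT$, then $T=0$.
\end{Lemma}
\begin{proof}
  With indices modulo $2c$, put
  \[
    N_s = \begin{cases}
      \{s,s-1,\ldots,s-c+1\} & \text{for } 1 \leq s \leq c,\\
      \{s,s-1,\ldots,s-c\} & \text{for } c < s \leq 2c.
    \end{cases}
  \]
  For distinct $s,t$, exactly one of $t \in N_s$ and $s \in N_t$ holds.
  We first prove two claims about a polynomial $C(y,z)$ of degree less than
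  $2c$ in $z$.

  \medskip
  \textit{(A) If $\deg_y C \leq c$, $C(y,y)=0$, and $C(y_t,y_s)=0$ for all
  $t \in N_s$, then $C=0$.}

  For $s>c$ the polynomial $C(y,y_s)$ has $c+1$ roots, so it is zero.
  For $s \leq c$ it equals $\mu_s(y-y_s)p_s(y)$, where $\mu_s$ is a scalar and
  $p_s = \prod_{t \in N_s \setminus \{s\}} (y-y_t)$.
  Lagrange interpolation in $z$ gives
  \[
    0 = C(y,y) = v(y) \sum_{s=1}^{c} \frac{\mu_s}{v'(y_s)}\, p_s(y).
  \]
  We have $p_s(y_s) \neq 0$, and $p_s(y_t)=0$ for $1 \leq t<s \leq c$.
  So the $p_s$ are linearly independent and all $\mu_s$ vanish. Hence, $C=0$.

  \medskip
  \textit{(B) If $\deg_y C < c$ and there are scalars $b_t$ with
  $C(y_t,y_s)=b_t$ for all $t \in N_s$, then $C$ does not depend on $z$.}

  For $c<s<2c$ the sets $N_s$ and $N_{s+1}$ share $c$ elements. So $C(y,y_s)$
  is the same polynomial $p$ for all $s>c$. The sets $N_s$ with $s>c$ cover all
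  indices, so $b_t=p(y_t)$ for all $t$. As $|N_s|=c$ for $s \leq c$, we get
  $C(y,y_s)=p$ for these $s$ too. Hence, $C=p$.

  \medskip
  For $\alpha \in \{0,1\}$ take $\cT = \{(t,s): t \in N_s,\ t \neq s\}$.
  For $\alpha \in \{c,c+1\}$ take the reverse tournament.

  If $\alpha=0$, then apply (A) to $T$. If $\alpha=c+1$, then $T$ has degree at
  most $c$ in $z$ and less than $2c$ in $y$, and we apply (A) to $T(z,y)$.

  If $\alpha=1$, then apply (B) to $T-T_0(y)$ with $b_t=-T_0(y_t)$.
  So $T$ does not depend on $z$, and $T(y,y)=0$ gives $T=0$.

  If $\alpha=c$, then $T_j$ is constant for $j \geq c$ and has degree at most
  $2c$ for $j<c$. Division by $v(y)$ gives
  \[
    T(y,z) = C(z,y) + v(y)f(z) + b(z),
  \]
  where $C(z,y)$ has degree less than $c$ in $z$ and less than $2c$ in $y$,
  and $\deg b < 2c$. By (B) with $b_t=-b(y_t)$, we have $C(z,y)=p(z)$ for some
  $p$. Now $p+b$ has degree less than $2c$ and vanishes at all $y_t$, so it is
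  zero. Thus, $T=v(y)f(z)$, and $T(y,y)=0$ gives $T=0$.
\end{proof}

\subsection{Good Triples Exist}

\begin{Lemma}\label{lem:good}
  For every prime $p$ there exists a good triple over some field of
  characteristic $p$.
\end{Lemma}
\begin{proof}
  Write $K=2cA+\alpha$ with $0 \leq \alpha<2c$. Then $A \geq 1$.
  As $K=r+c$ and $r \equiv 0,1 \pmod c$, we have $\alpha \in \{0,1,c,c+1\}$.
  Choose distinct nonzero $y_1,\ldots,y_{2c} \in \overline{\Ff}_p$, and let $v$
  and $\cT$ be as in Lemma \ref{lem:tourn}. We work over the field
  $\overline{\Ff}_p((\eps))$ of Laurent series and take
  \[
    i=0, \qquad \lambda = (x,\ xv,\ w), \qquad w = v+\eps x^2.
  \]
  Then $u=1$, $w(0) \neq 0$, and $B=v(z)-v(y)$.

  \medskip
  \textit{The helpers.} For $s \neq t$, Hensel's lemma shows that the system
  \[
    v(y) = \eps yz = v(z)
  \]
  has a unique solution $(y_{st},y_{ts})$ in power series which reduces to
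  $(y_s,y_t)$ modulo $\eps$. By uniqueness, the notation is consistent under
  interchanging $s$ and $t$. We have
  $y_{st} \equiv y_s + \eps y_sy_t/v'(y_s) \pmod{\eps^2}$, so the $y_{st}$ are
  nonzero and pairwise distinct. For such a solution $(y,z)$,
  \begin{align}
    B(y,z)=0 \qquad \text{and} \qquad
    \lambda(y)/y = (1,\ \eps yz,\ \eps(y+z)) = \lambda(z)/z. \label{eq:node}
  \end{align}
  As $r \geq c^2-c$, we have $|\cT| = c(2c-1) \leq 2r+c = d$. Hence, we can
  choose a set $H$ of $d$ nonzero elements with
  \[
    y_{ts} \in H \quad \text{and} \quad y_{st} \notin H \qquad
    \text{for all } (s,t) \in \cT.
  \]
  Suppose that $G(a,z) \in B(a,z)U$ for all $a \in H$.
  By Lemma \ref{lem:crit} it suffices to show that $Q \in \cN$.

  \medskip
  \textit{$B$ divides $G$.} Let $\hat G = \sum_{j<2c} \hat G_j(y) z^j$ be the
  remainder of $G$ under division by $B$, which is monic in $z$.
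  To compute it, we expand $G$ in the basis $z^jv(z)^e$ with $0 \leq j<2c$ and
  $2ce+j \leq K-1$, and replace $v(z)$ by $v(y)$. Here $e \leq A$ for
  $j<\alpha$, and $e \leq A-1$ for $j \geq \alpha$. As $\deg_y G \leq K+2c$,
  we find
  \[
    \deg \hat G_j \leq 2K+2c-\alpha \ \text{ for } j<\alpha, \qquad
    \deg \hat G_j \leq 2K-\alpha \ \text{ for } j \geq \alpha.
  \]
  By assumption, $\hat G(a,z)=0$ for all $a \in H$. Hence,
  \[
    \hat G(y,z) = T(y,z) \prod_{a \in H}(y-a).
  \]
  As $d=2K-c$, the polynomial $T$ satisfies \eqref{eq:deg}.
  Both $G$ and $B$ vanish for $y=z$, so $T(y,y)=0$.
  Let $(s,t) \in \cT$ and $(y,z)=(y_{st},y_{ts})$.
  By \eqref{eq:node} and $z \in H$,
  \[
    \hat G(y,z) = \lambda(y) \cdot Q(y,z)
    = -\frac{y}{z}\, \lambda(z) \cdot Q(z,y) = -\frac{y}{z}\, \hat G(z,y) = 0.
  \]
  As $y \notin H$, we obtain $T(y_{st},y_{ts})=0$.
  If $T \neq 0$, then we can multiply $T$ by a power of $\eps$ such that its
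  coefficients are power series and its reduction modulo $\eps$ is nonzero.
  This reduction contradicts Lemma \ref{lem:tourn}.
  Hence, $T=0$ and $B$ divides $G$.

  \medskip
  \textit{$Q$ lies in $\cN$.} Put $L=Q_1+v(y)Q_2$. Modulo $B$ we have
  $v(y) \equiv v(z)$ and $G(y,z) \equiv G(z,y) \equiv 0$. This reads
  \[
    yL+w(y)Q_3 \equiv 0 \qquad \text{and} \qquad zL+w(z)Q_3 \equiv 0.
  \]
  Eliminating $L$ gives
  \[
    (z-y)\,(v(y)-\eps yz)\,Q_3 \equiv 0 \pmod B.
  \]
  Write $B=(z-y)B_0$. As $B_0(y,y)=v'(y) \neq 0$, the polynomials $B_0$ and
  $z-y$ are coprime. The polynomial $v(y)-\eps yz$ is irreducible, since it is
  linear in $z$ and $v(0) \neq 0$. It does not divide $B$, since the
  substitution $z=v(y)/(\eps y)$ turns $B$ into a function with a pole at $y=0$.
  Hence, $B_0$ divides $Q_3$. So does $z-y$, and therefore $B$ divides $Q_3$.
  Then $B$ divides $yL$, and thus $L$.

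  Now $B$ has degree $2c$ in each variable. Comparing degrees shows that
  $L/B \in Y \otimes U$ and that the symmetric polynomial $Q_3/B$ lies in
  $\Sym(U)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constr}]
  Use the monomial bases for $\Lambda^2Y$ and $U$, and the basis $(z-a)z^j$,
  $0 \leq j \leq K-2$, for $Y_a$. Then the entries of the matrix of $\Phi$ are
  integer polynomials in $i$, the elements of $H$, and the coefficients of
  $\lambda$. By Lemma \ref{lem:good}, for every prime $p$ one of its maximal
  minors is a nonzero polynomial modulo $p$.

  Consider the $n$ nodes and the coefficients of $\lambda$ as indeterminates.
  Multiply copies of this minor, one for each pair $(i,H)$, with all
  $\Delta(a,b,b')$ for pairwise distinct nodes $a,b,b'$. The latter are nonzero
  modulo $p$, as $\lambda=(1,x,x^2)$ shows. So the product is a nonzero
  polynomial over $\Ff_p$. Its degree is bounded in terms of $n,k,d$ only.
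  If $q$ is a power of $p$ which exceeds this bound, then the product has a
  non-root over $\Ff_q$. For this choice the nodes are distinct,
  \eqref{eq:arc} holds, and all triples $(\lambda,i,H)$ are good.
  Lemma \ref{lem:mds} and Lemma \ref{lem:crit} give the theorem.
\end{proof}

\section{Upper Bounds}

We first bound the size of homogeneous families. As in
\cite{AG2021,Ihringer2023}, we study the maps which stabilize all members but
one. We let them act on the linear relations between these members.

\subsection{Homogeneous Families}

\begin{proof}[Proof of Proposition \ref{prop:hom}]
  Let $\cS$ be the family. For a set $I$ of indices and $b \in I$, put
  \[
    R(I) = \Big\{ (v_a) \in \bigoplus_{a \in I} S_a :
    \sum_{a \in I} v_a = 0 \Big\}, \qquad
    W_b(I) = S_b \cap \sum_{a \in I \setminus \{b\}} S_a.
  \]
  The projection of $R(I)$ onto the coordinate $b$ has image $W_b(I)$ and
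  kernel $R(I \setminus \{b\})$. As $\cS$ is homogeneous,
  $\delta_s := \dim W_b(I)$ depends only on $s=|I|$, and
  \[
    \dim R(I) = \delta_1+\ldots+\delta_s, \qquad
    0 = \delta_1 \leq \delta_2 \leq \ldots \leq m.
  \]

  We claim that $\delta_s>\delta_{s-1}$ whenever $\delta_s>0$.
  Otherwise, let $s$ be minimal with $\delta_s=\delta_{s-1}>0$.
  Take $I$ of size $s$, choose $i \in I$, and put $J=I \setminus \{i\}$. Then
  \begin{align}
    W_b(I) = W_b(J) \qquad \text{for all } b \in J. \label{eq:stall}
  \end{align}
  Let $t$ be minimal with $\delta_{s-1-t}=0$. By the minimality of $s$, the
  numbers $\delta_{s-1}, \ldots, \delta_{s-1-t}$ strictly decrease, so
  $t \leq m$. Choose $E \subseteq J$ of size $t$. Then $R(J \setminus E)=0$.

  Let $\Gamma$ be the linear span of the identity and
  $g_{i,1},\ldots,g_{i,r-1}$. The images of $S_i$ under these $r$ maps form a
  direct sum. Hence, $\dim \Gamma = r$, and every nonzero element of $\Gamma$
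  is injective on $S_i$. For $b \in J$, each element of $\Gamma$ maps $S_b$ into
  itself. So it acts on $R(J)$ and on every $W_b(J)$.

  Vanishing on $W_b(J)$ for all $b \in E$ imposes at most $tm^2 \leq m^3 < r$
  linear conditions on $\Gamma$. Let $\gamma \neq 0$ satisfy them.
  Then $\gamma$ maps $R(J)$ into $R(J \setminus E)=0$, so it vanishes on
  $W_b(J)$ for all $b \in J$. By \eqref{eq:stall}, it vanishes on
  \[
    W_i(I) \subseteq \sum_{b \in J} W_b(I).
  \]
  But $W_i(I)$ is a nonzero subspace of $S_i$. This contradiction proves the
  claim.

  Thus, the positive $\delta_s$ are distinct. If $I$ is the set of all indices,
  then
  \[
    (|\cS|-r)m \leq \dim R(I) \leq 1+2+\ldots+m = \frac{m(m+1)}{2}. \qedhere
  \]
\end{proof}

\subsection{Long Codes}

For distinct nodes $a,i$ of an $(n,k,d)$-MSR code, let $S_{a,i}$ be the row
space of $h_{a,i}$. The following is the reduction of Tamo, Wang, and Bruck
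\cite[Theorem 2]{TWB2014}, see also \cite[Proposition 2]{AG2021}.
We include a proof since we need to know which subspaces form the family.

\begin{Lemma}\label{lem:red}
  Let $a$ be a node and let $I$ be a set of $k-1$ other nodes.
  Then $(S_{a,i})_{i \in I}$ is an $(rm,r)$-MSR subspace family.
\end{Lemma}
\begin{proof}
  Choose a set $O$ of $r$ nodes outside $I \cup \{a\}$. By property (a) there
  are invertible matrices $C_{p,j}$ with
  $\xi_p = \sum_{j \in I \cup \{a\}} C_{p,j}\xi_j$ for all $p \in O$ and
  $\xi \in \cC$. Repair $i \in I$ from the other $d$ nodes of
  $I \cup \{a\} \cup O$. This gives an identity $\xi_i = \sum_j E_j\xi_j$,
  where the rows of the $\ell \times \ell$ matrix $E_j$ lie in $S_{j,i}$.
  Comparing coefficients, we obtain
  \[
    \sum_{p \in O} E_pC_{p,i} = \mathrm{Id}, \qquad
    \sum_{p \in O} E_pC_{p,j} = -E_j \quad
    \text{for } j \in (I \cup \{a\}) \setminus \{i\}.
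  \]
  The first sum has $r$ terms of rank at most $m$. Hence, each $E_p$ has rank
  $m$, the column spaces of the $E_p$ form a direct sum, and so do the spaces
  $S_{p,i}C_{p,i}$. Projecting the second equation onto the column space of
  $E_p$ gives $S_{p,i}C_{p,j} \subseteq S_{j,i}$. Equality holds as
  $\dim S_{j,i} \leq m$. In particular, $S_{p,i}=S_{a,i}C_{p,a}^{-1}$.

  Put $M_{p,j}=C_{p,a}^{-1}C_{p,j}$. For $i,j \in I$ we have shown that
  $S_{a,i}M_{p,j}$ does not depend on $p$ if $i \neq j$, and that
  $\bigoplus_{p \in O} S_{a,i}M_{p,i} = \Ff^{rm}$. Fix $o \in O$.
  Then right multiplication by $M_{p,j}M_{o,j}^{-1}$,
  $p \in O \setminus \{o\}$, gives the required maps for the index $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
  Suppose that $m \leq 2c-2$. Then $r>m^3$. Fix a node $a$. For each
  $s \leq k-1$, color every $s$-set $I$ of other nodes by
  $\dim \sum_{i \in I} S_{a,i}$. There are at most $(2c-2)r+1$ colors.
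  If $n$ is large enough in terms of $k$ and $d$, then Ramsey's theorem gives
  a set of $k-1$ nodes in which the color of a subset depends only on its size.
  By Lemma \ref{lem:red}, we obtain a homogeneous $(rm,r)$-MSR subspace family
  of size $k-1=r+c$. Proposition \ref{prop:hom} gives $c \leq (m+1)/2$,
  a contradiction.
\end{proof}

Theorem \ref{thm:constr} and Theorem \ref{thm:bound} imply
Corollary \ref{cor:exact}. Applying the Ramsey argument to the codes of
Theorem \ref{thm:constr} also shows that Proposition \ref{prop:hom} is sharp
for odd $m=2c-1 \geq 3$ whenever $r>m^3$, $r \equiv 0,1 \pmod c$, and the field
is sufficiently large.

Two questions remain open. For $c \geq 3$, we do not know the optimal $m$ for
the other residues of $r$ modulo $c$. Furthermore, our construction works for
every length, but our lower bound needs a long code. We do not know whether
$m \geq 2c-1$ already holds for $n=d+1$ when $r$ is large.

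\begin{thebibliography}{9}

\bibitem{AG2021}
O.~Alrabiah and V.~Guruswami.
An exponential lower bound on the sub-packetization of minimum storage
regenerating codes.
\textit{IEEE Trans. Inform. Theory}, 67:8086--8093, 2021.

\bibitem{DGWWR2010}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran.
Network coding for distributed storage systems.
\textit{IEEE Trans. Inform. Theory}, 56:4539--4551, 2010.

\bibitem{DW2020}
I.~Duursma and H.-P. Wang.
Multilinear algebra for minimum storage regenerating codes.
arXiv:2006.16998, 2020.

\bibitem{Ihringer2023}
F.~Ihringer.
On MSR subspace families of lines.
arXiv:2305.03635, 2023.

\bibitem{RSK2011}
K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar.
Optimal exact-regenerating codes for distributed storage at the MSR and MBR
points via a product-matrix construction.
\textit{IEEE Trans. Inform. Theory}, 57:5227--5239, 2011.

\bibitem{SRKR2012}
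N.~B. Shah, K.~V. Rashmi, P.~V. Kumar, and K.~Ramchandran.
Interference alignment in regenerating codes for distributed storage:
necessity and code constructions.
\textit{IEEE Trans. Inform. Theory}, 58:2134--2158, 2012.

\bibitem{TWB2014}
I.~Tamo, Z.~Wang, and J.~Bruck.
Access versus bandwidth in codes for storage.
\textit{IEEE Trans. Inform. Theory}, 60:2028--2037, 2014.

\bibitem{WMLZLL2026}
K.~Wang, W.~Ma, Z.~Li, Y.~Zhang, X.~Li, and G.~Luo.
MSR codes with polynomial subpacketization via symmetric algebra and
multivariate interpolation.
arXiv:2611.37207, 2026.

\end{thebibliography}

\end{document}
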